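# The Minimum Number of Sources for Target Control of Bounded-Degree Networks under an Energy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In target control, $p$ chosen nodes of a network are steered by external sources, each of which may be wired to many nodes. The least number $M^*$ of sources that makes this possible ignores the cost of the input. We determine the number of sources needed when the control time $t_f\le1$ and the worst-case input energy $\mathcal E$ are prescribed. The network is any digraph of bounded degree, its weights are bounded nominal values plus independent uniform noise of fixed width, and the input matrix has spectral norm at most one. Write $\mathcal E=(\tau/t_f)^{2\tau}$. For $\tau$ between a constant and $p^{1/5}$, the minimum number of sources is, with high probability, $\max\{M^*,p/\tau\}$ up to a constant factor that does not depend on the size of the network. The factor tends to one when $\tau\to\infty$ and $\log(1/t_f)/\log\tau\to\infty$. For $t_f=1$ the result covers all budgets between a constant and $\exp(p^{1/3})$, and the answer is $\Theta(M^*+p\log\log\mathcal E/\log\mathcal E)$. The upper bounds are attained by a random wiring drawn without knowledge of the weights.

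## I. Introduction

Many biological and engineered systems are modelled by linear dynamics $\dot x=Ax+Bu$ on a directed network. For generic weights, a maximum matching gives the least number of sources that control all $N$ nodes [2]. Often only a set $S$ of $p$ nodes matters, which leads to *target control* [3]. Li et al. [1] asked for the minimum number of sources that control $S$, and they used a maximum flow to find an optimal cover of $S$ by paths and cycles. Such a cover gives an upper bound on the true minimum $M^*$, which can be much smaller (Section IV-A). The known graph criteria for target controllability are in general only necessary or only sufficient [4].

Even the exact value of $M^*$ does not say how many sources to install. A network with generic self-loops at all nodes has $M^*=1$ [5], yet control with few sources can be numerically impossible [6]. Pasqualetti et al. [7] proved exponential lower bounds on the energy, and obtained size-independent energy for certain networks that can be partitioned into clusters. Yan et al. [8] predicted, and observed numerically, an energy exponential in $N/M$ for $M$ driver nodes. Klickstein et al. [9] found in simulations that the logarithm of the energy is linear in the number of targets, which was one motivation for [1]. We know of no matching upper and lower bounds for general topologies and target sets.

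Here we answer the question of [1] under an energy budget. We assume bounded degrees, bounded weights with independent uniform noise, and $\|B\|\le1$. Let $M(\mathcal E)$ be the least number of sources that achieve worst-case energy $\mathcal E=(\tau/t_f)^{2\tau}$ in time $t_f\le1$. Theorem 2 shows that, with high probability and for $\tau$ between a constant and $p^{1/5}$,

$$M(\mathcal E)\asymp\max\{M^*,\,p/\tau\}.$$

The excess over this maximum is $O(p/\tau)$, and the formula is asymptotically exact when $\tau$ and $\log(1/t_f)/\log\tau$ tend to infinity. To this accuracy the topology matters only through $M^*$, and $N$ plays no role. In particular, for fixed $\varepsilon\in(0,\frac12]$ and large $p$, at most $M^*+\varepsilon p$ sources control $S$ in unit time with energy $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$. The wiring can be chosen from the topology alone.

Several other works are related. Short-time energy exponents for a fixed system go back to Seidman [10]; see [11] for targets and [12] for optimized input matrices of given rank. The constants there depend on the system. Closest in method are the bounds of Peng and Vempala [13] and Nie [14] on random block Krylov matrices. They concern the full state of a symmetric matrix with separated eigenvalues, and they deteriorate with the dimension. We also use the combination of nets and small-ball estimates from random matrix theory [15], Lück's idea of controlling small singular values by an integrality bound on a determinant [16], and the Mahler measure [17]. The noise model follows smoothed analysis [18].

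The main new step is to sort target directions by the length of the linear recurrence that they approximately satisfy under $A$, and to use a different determinant for each dyadic length.

## II. Target Control under an Energy Budget

### A. Target controllability and control energy

Let $D=(V,E)$ be a digraph on $N$ nodes, with self-loops allowed, and let $S\subseteq V$ have $p\ge1$ elements. Consider

$$\dot x=Ax+Bu,\qquad y=Cx.$$

The entry $A_{ij}$ is the weight of the edge $v_j\to v_i$, and it is zero if there is no such edge. The matrix $C$ consists of the rows of the identity indexed by $S$. Each of the $M$ columns of $B\in\mathbb R^{N\times M}$ is a source. Put

$$\Gamma_k(A,B)=[CB,\ CAB,\ \dots,\ CA^{k-1}B].$$

The system is *target controllable* if $\Gamma_N(A,B)$ has rank $p$.

*Definition 1.* $M^*$ is the least $M$ for which some real weights and some $B\in\mathbb R^{N\times M}$ give a target controllable system.

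We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Vectors $z\in\mathbb R^p$ are rows. The least energy $\int_0^{t_f}|u|^2dt$ needed to reach the worst unit output from $x(0)=0$ is

$$J(B)=\frac1{\lambda_{\min}(CW_BC^T)},\qquad W_B=\int_0^{t_f}e^{At}BB^Te^{A^Tt}\,dt.$$

*Definition 2.* $M(\mathcal E)$ is the least number of columns of a matrix $B$ with $\|B\|\le1$ and $J(B)\le\mathcal E$. Here $B$ may depend on the weights.

*Assumption 1.* All in-degrees and out-degrees are at most $\Delta$, where $\Delta\ge1$, and $0<t_f\le1$. The weight of edge $e$ is $c_e+w\xi_e$. Here $w>0$, the nominal values satisfy $|c_e|+w\le1$, and the $\xi_e$ are independent and uniform on $[-1,1]$.

Assumption 1 is in force throughout Sections II and III. The matrix $H=A/\Delta$ then has $\|H\|\le1$. Constants $K,K_1,K_2,\dots$ depend only on $\Delta$ and $w$, and $K$ may change between statements.

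### B. Converting the energy problem into a singular value problem

The lower bound on the energy uses the counting argument of [7].

**Lemma 1.** *Let $B$ have $M$ columns and $\|B\|\le1$. If $k\ge1$ is an integer with $kM<p$, then*

$$J(B)\ge e^{-2\Delta}\Big(\frac{k}{e\Delta t_f}\Big)^{2k}.$$

*Proof.* Some unit vector $z$ satisfies $z\Gamma_k(A,B)=0$. For $t\le t_f$,

$$|zCe^{At}B|\le\sum_{i\ge k}\frac{(\Delta t)^i}{i!}\le e^\Delta\Big(\frac{e\Delta t_f}{k}\Big)^k.$$

Square and integrate. $\Box$

**Lemma 2.** *Let $\|B\|\le1$ and $0<\sigma\le1$. If $|z\Gamma_k(H,B)|\ge\sigma$ for all unit $z$, then*

$$J(B)\le t_f^{-(2k-1)}\big((2k)^k/\sigma\big)^K.$$

*Proof.* Fix a unit $z$ and put $g(s)=zCe^{t_fsH}B=\sum_i g_is^i$. A change of variable gives

$$zCW_BC^Tz^T\ge(t_f/\Delta)\,\|g\|_{L^2[0,1]}^2.$$

We have $|g_i|\le t_f^i/i!$ for all $i$, and $|g_i|\ge t_f^{k-1}\sigma/k!$ for some $i<k$.

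The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has coefficients of modulus $\sqrt{2j+1}\binom ji\binom{j+i}i\le\sqrt{2j+1}\,8^j$. By Cauchy–Schwarz, each coefficient of a vector polynomial of degree less than $n$ is therefore at most $16^n$ times its $L^2$ norm. Truncating $g$ after $n\ge k$ terms gives

$$\|g\|_{L^2}\ge t_f^{k-1}\Big(\frac{\sigma}{16^nk!}-\frac2{n!}\Big).$$

Take $n=120+k+\lceil\log(4k!/\sigma)\rceil$. Then $n!\ge(n/e)^n\ge(16e)^n\ge16^n\cdot4k!/\sigma$. Hence $\|g\|_{L^2}\ge t_f^{k-1}\sigma/(2\cdot16^nk!)$, and the claim follows. $\Box$

It remains to bound the smallest singular value of $\Gamma_k(H,B)$ from below, for a suitable $B$ and with no dependence on $N$.

## III. From Structural Controllability to Bounded Energy

Section III-A collects the analytic tools, and Section III-B turns the rank condition into determinant bounds. The wiring is described in Section III-C and analysed in Section III-D.

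### A. Preliminary knowledge and definitions

*Residuals:* For a unit vector $z$ and an integer $t\ge0$, let $r_t(z)$ be the minimum of $|zCq(H)|$ over real monic polynomials $q$ of degree $t$. It is small when the vectors $zCH^i$ nearly satisfy a recurrence of length $t$.

**Lemma 3.** *We have $1=r_0(z)\ge r_1(z)\ge\cdots$. The minimum is attained by a polynomial $q_t$ whose coefficients have absolute sum at most $2^t$. The vectors $zCq_t(H)$, $t\ge0$, are mutually orthogonal.*

*Proof.* The minimizing vector is the component of $zCH^t$ orthogonal to all $zCH^i$ with $i<t$. This gives orthogonality. Multiplying $q_t(x)$ by $x$ gives monotonicity.

For a complex row vector $v$ and $|\mu|\le1$,

$$|v(I-\bar\mu H)|^2-|v(H-\mu I)|^2=(1-|\mu|^2)(|v|^2-|vH|^2)\ge0.$$

So replacing a root $\lambda$ with $|\lambda|>1$ by $1/\bar\lambda$ does not increase $|zCq(H)|$. After all such roots are replaced, the polynomial is real and monic with its roots in the closed unit disc. This gives the coefficient bound. $\Box$

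**Lemma 4.** *Let $R$ have $p$ rows and rank $p$. A subset of $\{z:|zR|\le3\delta\}$ whose points are pairwise more than $\delta$ apart has at most*

$$7^p(1+\|R\|^2)^{p/2}\det(RR^T)^{-1/2}$$

*elements.*

*Proof.* Put $\Sigma=RR^T(I+RR^T)^{-1}$, so that $z\Sigma z^T\le\min\{|z|^2,|zR|^2\}$. The balls of radius $\delta/2$ around the points are disjoint and lie in $\{z:z\Sigma z^T\le(7\delta/2)^2\}$. Compare volumes. $\Box$

The next estimate is uniform in the number of variables and in all lower-order coefficients.

**Lemma 5.** *Let $n,d\ge1$. Let $P\ne0$ be a real polynomial of total degree at most $n$ and of degree at most $d$ in each variable. Suppose that its homogeneous part of highest degree has integer coefficients. If the $\xi_i$ are independent and uniform on $[-1,1]$, then*

$$\Pr\{|P(\xi)|\le e^{-K_0n}\}\le e^{-2n/d^2},$$

*where $K_0$ is an absolute constant.*

*Proof.* Let $c\,\xi^\alpha$ be the lexicographically leading term of the highest homogeneous part, so $|c|\ge1$. Condition on the variables that do not occur in $\xi^\alpha$. At most $n$ variables remain. The term $c\,\xi^\alpha$ still leads the highest homogeneous part $P_{\rm top}$ of the conditioned polynomial.

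*1. The mean.* A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. So we may write $\xi_i=\rho_i(\zeta_i+\zeta_i^{-1})/2$, where $\zeta_i$ is uniform on the unit circle, $\rho_i>0$, and all these variables are independent. Since $\mathbb E\log|\zeta_i+\zeta_i^{-1}|=0$, we have $\mathbb E\log(\rho_i/2)=\mathbb E\log|\xi_i|=-1$.

Replacing every $\zeta_i$ by $\omega\zeta_i$, with $|\omega|=1$, preserves the law. As a Laurent polynomial in $\omega$, the result has leading coefficient $P_{\rm top}((\rho_i\zeta_i/2)_i)$. By Jensen's formula, the mean of $\log|f|$ over the unit circle is at least the logarithm of the modulus of the leading coefficient of $f$. Apply this to $\omega$, and then to $\zeta_1,\zeta_2,\dots$ in turn. We obtain

$$\mathbb E\log|P|\ge\log|c|+\sum_i\alpha_i\,\mathbb E\log(\rho_i/2)\ge-n.$$

*2. The fluctuations.* For $a\in\mathbb C$, put $g_a=\log|\xi_1-a|-\mathbb E\log|\xi_1-a|$. If $|a|\ge2$, then $|g_a|\le\log3$. If $|a|\le2$, then $|\xi_1-\operatorname{Re}a|\le|\xi_1-a|\le3$. Thus $\mathbb Ee^{3|g_a|/4}$ is bounded uniformly in $a$. Since $\mathbb Eg_a=0$, Taylor's formula gives an absolute constant $c_0$ with

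$$\mathbb Ee^{-sg_a}\le e^{c_0s^2}\qquad(0\le s\le1/2).$$

Let $Y_i=\mathbb E[\log|P|\mid\xi_1,\dots,\xi_i]$. As a polynomial in $\xi_i$, $P$ has at most $d$ roots. So $Y_i-Y_{i-1}$ is an average, over the later variables, of sums of at most $d$ terms $g_a(\xi_i)$. For $\theta=1/(2d^2)$, the inequalities of Jensen and Hölder give

$$\mathbb E\big[e^{-\theta(Y_i-Y_{i-1})}\mid\xi_1,\dots,\xi_{i-1}\big]\le e^{c_0\theta^2d^2}=e^{c_0\theta/2}.$$

There are at most $n$ increments, so $\mathbb E|P|^{-\theta}\le e^{\theta n(1+c_0/2)}$. Markov's inequality proves the lemma with $K_0=5+c_0/2$. $\Box$

*Gaussian estimates:* An $n\times m$ matrix $G$ of independent standard Gaussians satisfies [19, Theorem II.13]

$$\Pr\{\|G\|>\sqrt n+\sqrt m+s\}\le e^{-s^2/2}.\tag{1}$$

If $g\in\mathbb R^m$ is a centred Gaussian vector with covariance $(r^2/m)I$, bounding its density gives

$$\Pr\{|g|\le\rho\}\le(\sqrt e\,\rho/r)^m.\tag{2}$$

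### B. From the rank condition to determinant bounds

We begin with an output version of the eigenvalue multiplicity criterion for the number of inputs [20]. In Lemmas 6 and 7, $\bar A$ is a fixed real matrix, and $U_q=\{z:zCq(\bar A)=0\}$.

**Lemma 6.** *Suppose that $\dim U_q\le M\deg q$ for every real monic $q$, and that $kM\ge p$. Then $\Gamma_k(\bar A,B)$ has rank $p$ for almost every $B\in\mathbb R^{N\times M}$.*

*Proof.* For $z\ne0$, let $q_z$ be the monic polynomial of least degree with $zCq_z(\bar A)=0$. It divides the characteristic polynomial of $\bar A$, so it takes finitely many values.

Fix one value $q$ and put $h=\min\{k,\deg q\}$. The vectors with $q_z=q$ form an open subset of $U_q$. Their directions form a manifold of dimension $\dim U_q-1<hM$. For each of them, the equation $z\Gamma_k(\bar A,B)=0$ defines a subspace of matrices $B$ of codimension exactly $hM$. The pairs consisting of such a direction and such a $B$ therefore form a manifold of dimension less than $NM$. Its projection to $\mathbb R^{N\times M}$ has measure zero. $\Box$

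**Lemma 7.** *Let $M_0\ge M^*$ and $kM_0\ge p$. There is an integer matrix $B_0$ with $M_0$ columns and $\|B_0\|\le k^2$ such that $\Gamma_k(\bar A,B_0)$ has rank $p$ for some weight matrix $\bar A$ on $D$.*

*Proof.* Choose a target controllable pair $(\bar A,\bar B)$ with $M_0$ sources. If $\deg q=d$, the map $z\mapsto z\Gamma_d(\bar A,\bar B)$ is injective on $U_q$. Indeed, a vector in its kernel has $zC\bar A^t\bar B=0$ for all $t$, by the recurrence $q$. So Lemma 6 applies, and some $p\times p$ minor of $\Gamma_k(\bar A,B)$ is a nonzero polynomial in the entries of $B$.

Index the columns of this minor by pairs $(t,j)$. By multilinearity it equals

$$\sum_\phi\ \det\big[C\bar A^te_{\phi(t,j)}\big]_{(t,j)}\ \prod_{(t,j)}B_{\phi(t,j),j},$$

where $\phi$ assigns a node to each pair. Choose a monomial with nonzero coefficient. It arises from some $\phi$ with nonzero determinant, and for this $\phi$ each map $j\mapsto\phi(t,j)$ is injective. The monomial thus involves at most $k$ entries in each row and in each column of $B$.

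Set all other entries to zero. The remaining polynomial is nonzero and has degree at most $k$ in each variable. It is therefore nonzero at a point with coordinates in $\{0,\dots,k\}$. The resulting $B_0$ has row and column sums at most $k^2$. $\Box$

**Lemma 8.** *Let $B_0$ be as in Lemma 7. Let $q$ be a fixed real monic polynomial of degree $d$, where $1\le d<k$, or let $d=k$ and $q=0$. Then $R=[\Gamma_d(H,B_0),\ Cq(H)]$ satisfies*

$$\Pr\{\det(RR^T)<e^{-Kpd}\}\le e^{-2p/d}.$$

*Proof.* Let $\Xi$ be the weight matrix with entries $\xi_e$, viewed as indeterminates. By Lemma 7, $\Gamma_k(\Xi,B_0)$ has rank $p$. For $d<k$, its columns lie in the column space of $[\Gamma_d(\Xi,B_0),\ C\Xi^d]$, so this matrix has rank $p$ too. Choose a nonzero $p\times p$ minor $P_0$ of the first matrix if $d=k$, and of the second otherwise. It has integer coefficients and is homogeneous of some degree $n_0\le pd$. The corresponding minor $P$ of $R$ has highest homogeneous part $(w/\Delta)^{n_0}P_0$.

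We claim that $P$ has degree at most $d$ in each $\xi_e$. Let $\hat H$ be the $(d+1)\times(d+1)$ block matrix with $H$ on the superdiagonal and zeros elsewhere, and let $\hat C=[C,0,\dots,0]$. Then $\hat C(I-\hat H)^{-1}=[C,CH,\dots,CH^d]$ and $\det(I-\hat H)=1$. Hence, for a constant matrix $\hat B$,

$$P=\det\big(\hat C(I-\hat H)^{-1}\hat B\big)=\pm\det\begin{bmatrix}I-\hat H&\hat B\\ \hat C&0\end{bmatrix}.$$

Each $\xi_e$ enters only $d$ entries of the last matrix, and it does so affinely. This proves the claim.

Apply Lemma 5 to $(\Delta/w)^{n_0}P$ with $n=pd$. The Cauchy–Binet formula gives $\det(RR^T)\ge P^2$, which completes the proof. $\Box$

### C. A wiring algorithm that uses only the topology

The input is $D$, $S$, an integer $M_0$ with $M^*\le M_0\le p$, and a number $m$ of spare sources.

*Step 1)* Put $k=\lceil p/M_0\rceil$ and choose $B_0$ as in Lemma 7.

*Step 2)* Let $V_k$ be the set of nodes with a directed path of length less than $k$ to $S$.

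*Step 3)* Draw $B_1\in\mathbb R^{N\times m}$ with independent $\mathcal N(0,1/m)$ entries in the rows of $V_k$ and zeros elsewhere, independently of the weights.

*Step 4)* Return $B=[B_0,B_1]/\|[B_0,B_1]\|$.

### D. The energy of the wiring and the minimum number of sources

**Theorem 1.** *Under Assumption 1 there is a constant $K$ with the following property. Let $M^*\le M_0\le p$, $k=\lceil p/M_0\rceil$ and*

$$Kk^2\log(2k)\le m\le M_0.$$

*With probability at least $1-e^{-m/4}$ over the weights and $B_1$, the matrix $B$ of Section III-C satisfies, for all $t_f\in(0,1]$,*

$$J(B)\le t_f^{-(2k-1)}\,(2k)^{Kp/m}.$$

*Proof.* Put $L=p/m$. Then $L\ge1$, $k\le2L$ and $p/k\ge m/2$. A constant $\kappa\ge1$, depending only on $\Delta$ and $w$, is fixed in part 4. The constants $K_1,K_2,K_3$ below do not depend on $\kappa$.

*1. Scales and classes.* Let $\nu=\lceil\log_2k\rceil$ and $\delta_{-1}=1$. For $0\le j\le\nu$ define

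$$d_j=\min\{2^j,k\},\qquad s_j=1+\frac{\log(2k)}{d_j},\qquad\delta_j=\delta_{j-1}e^{-\kappa Ls_j}.$$

Since $\nu+1\le3\log(2k)$ and $\sum_j1/d_j\le3$,

$$\delta_\nu\ge(2k)^{-6\kappa L}.\tag{3}$$

The *class* of a unit vector $z$ is the least $j<\nu$ with $r_{d_j}(z)\le\delta_j$. It is $\nu$ if there is no such $j$. By Lemma 3, a vector of class $j$ satisfies

$$r_t(z)\ge\delta_{j-1}\qquad(0\le t<\lceil d_j/2\rceil).\tag{4}$$

Call a unit vector $z$ *bad* if $|z\Gamma_k(H,[B_0,B_1])|\le\delta_\nu$. We show that, with the stated probability, no vector is bad.

*2. Finitely many recurrences.* For $j<\nu$ and $d=d_j$, let $\mathcal Q_j$ be the set of monic polynomials of degree $d$ whose other coefficients are multiples of $\delta_j/d$ in $[-2^d,2^d]$. Let $\mathcal Q_\nu=\{0\}$. By (3),

$$\log|\mathcal Q_j|\le d_j\log(2^{2d_j+1}/\delta_\nu)\le13\kappa d_jL\log(2k)\le p/d_j.\tag{5}$$

The last step uses the lower bound on $m$, with $K\ge13\kappa$. For $q\in\mathcal Q_j$ put

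$$R_{j,q}=[\Gamma_{d_j}(H,B_0),\ Cq(H)],\qquad Z_{j,q}=\{z\text{ of class }j:\ |zR_{j,q}|\le3\delta_j\}.$$

Every bad vector lies in some $Z_{j,q}$. This is immediate for class $\nu$. For class $j<\nu$, round the non-leading coefficients of the polynomial $q_{d_j}$ of Lemma 3 towards zero. This gives $q\in\mathcal Q_j$ with $|zCq(H)|\le2\delta_j$, while $|z\Gamma_{d_j}(H,B_0)|\le\delta_\nu\le\delta_j$.

*3. Small nets.* By Lemma 8 and (5), the bound $\det(R_{j,q}R_{j,q}^T)\ge e^{-O(pd_j)}$ of that lemma holds for all $j$ and $q$ at once, except with probability

$$\sum_je^{-p/d_j}\le(\nu+1)e^{-m/2}.$$

Fix weights for which it holds. We also have $\|R_{j,q}\|\le\sqrt{d_j}\,k^2+4^{d_j}$.

Choose a maximal subset $\mathcal N_{j,q}\subseteq Z_{j,q}$ of points pairwise more than $\delta_j$ apart. Every point of $Z_{j,q}$ is within $\delta_j$ of it. Lemma 4 gives

$$|\mathcal N_{j,q}|\le e^{K_1p(d_j+\log(2k))}=e^{K_1pd_js_j}.\tag{6}$$

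These nets do not depend on $B_1$.

*4. The spare sources detect every net point.* We have $|V_k|\le pk\Delta^k$. By (1), except with probability $e^{-m}$,

$$\|B_1\|\le\sqrt{Lk\Delta^k}+3\le e^{K_2L}.\tag{7}$$

Suppose that (7) holds and that $z\in Z_{j,q}$ is bad. Choose $z'\in\mathcal N_{j,q}$ within $\delta_j$ of $z$. Then $|z'CH^tB_1|\le2e^{K_2L}\delta_j$ for all $t<k$. If $q_t$ denotes the polynomial of Lemma 3 for $z'$, it follows that

$$|z'Cq_t(H)B_1|\le2^ke^{K_2L}\delta_j\qquad(0\le t<\lceil d_j/2\rceil).\tag{8}$$

Now fix any $z'\in\mathcal N_{j,q}$. The vectors $z'Cq_t(H)$ in (8) are orthogonal and supported on $V_k$. Their products with $B_1$ are therefore independent Gaussian vectors with covariances $(r_t(z')^2/m)I$. Choose $K_3$ with $\sqrt e\,2^ke^{K_2L}\le e^{K_3L}$, and set

$$\kappa=K_3+2K_1+4.$$

By (2) and (4), the probability of (8) is at most

$$\big(e^{K_3L}\delta_j/\delta_{j-1}\big)^{m\lceil d_j/2\rceil}\le e^{-(K_1+2)pd_js_j}.$$

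Sum over $z'$, $q$ and $j$, using (5) and (6). The probability that some net point satisfies (8) is at most $(\nu+1)e^{-p}$.

*5. Conclusion.* The total failure probability is at most $(2\nu+3)e^{-m/2}$. This is at most $e^{-m/4}$ when $K$ is large enough. Outside the failure event no vector is bad, and $\|[B_0,B_1]\|\le k^2+e^{K_2L}$. By (3), every unit $z$ then satisfies $|z\Gamma_k(H,B)|\ge(2k)^{-K_4L}$. Lemma 2 and $k\le2L$ finish the proof. $\Box$

We can now state the main result.

**Theorem 2.** *Under Assumption 1 there are constants $K$ and $\tau_0$, depending only on $\Delta$ and $w$, with the following property. Let $\tau\ge\tau_0$, and put*

$$\mathcal E=(\tau/t_f)^{2\tau},\qquad\ell=\log(\tau/t_f),\qquad\eta=\max\Big\{\sqrt{\tfrac{\log\tau}{\ell}},\ \tfrac1\tau\Big\}\le1.$$

*a) For every realization of the weights,*

$$M(\mathcal E)\ge\max\Big\{M^*,\ \Big(1-\frac K\ell-\frac1\tau\Big)\frac p\tau\Big\}\ge\frac12\max\Big\{M^*,\frac p\tau\Big\}.$$

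*b) If $\tau^3\log\tau\le\eta p$, then with probability at least $1-\exp(-p^{1/3})$,*

$$M(\mathcal E)\le\max\Big\{M^*,\frac p\tau\Big\}+K\eta\,\frac p\tau,$$

*and the wiring of Section III-C attains this bound.*

*Proof.* a) Let $B$ have $M$ columns, $\|B\|\le1$ and $J(B)\le\mathcal E$. Finite energy implies target controllability, so $M\ge M^*$.

Put $k=\lceil p/M\rceil-1$. If $k\ge\tau$, Lemma 1 gives $k(\ell-\log(e\Delta))\le\tau\ell+\Delta$. For large $\tau_0$ this yields $k\le\tau(1+K/\ell)$, which also holds if $k<\tau$. Hence $p/M\le\tau(1+K/\ell+1/\tau)$, and the first inequality follows. The second holds for large $\tau_0$, because $\ell\ge\log\tau_0$.

b) Let $K_*$ be the constant of Theorem 1 and let $K'=4K_*+4$. Take

$$m=\lceil K'\eta p/\tau\rceil,\qquad M_0=\max\{M^*,\ \lceil p/\tau\rceil+m\}.$$

For large $\tau_0$ we have $m\le M_0\le p$, and

$$k=\lceil p/M_0\rceil\le\frac\tau{1+K'\eta}+1\le\Big(1-\frac\eta4\Big)\tau.$$

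To check the last step, note that the middle term is at most $\tau/2+1$ if $K'\eta\ge1$. Otherwise it is at most $\tau-2\eta\tau+1\le\tau-\eta\tau$.

Moreover $m\ge K'\tau^2\log\tau\ge K_*k^2\log(2k)$, so Theorem 1 applies. Since $\log\tau\le\eta^2\ell$, it gives

$$\log J(B)\le2k\ell+\frac{2K_*\tau\log\tau}{K'\eta}\le\Big(2-\frac\eta2\Big)\tau\ell+\frac\eta2\tau\ell=\log\mathcal E.$$

The number of sources is $M_0+m\le\max\{M^*,p/\tau\}+2m+1$. This has the required form, because $\eta p/\tau\ge1$. Finally $m/4\ge p/\tau^2\ge p^{1/3}$, which gives the probability bound. $\Box$

The hypothesis of part b) holds whenever $\tau\le p^{1/5}$. In its range the two bounds differ by a constant factor. Their ratio tends to one if $\eta\to0$, and also if $\tau M^*/p\to\infty$.

For $t_f=1$ we have $\eta=1$ and $\tau\sim\log\mathcal E/(2\log\log\mathcal E)$. The hypothesis then holds whenever $\mathcal E\le\exp(p^{1/3})$. So, for such $\mathcal E$ above a constant and with the probability stated in part b),

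$$\max\Big\{M^*,\ \frac{p\log\log\mathcal E}{\log\mathcal E}\Big\}\le M(\mathcal E)\le M^*+K\,\frac{p\log\log\mathcal E}{\log\mathcal E}.\tag{9}$$

## IV. Examples and Applications

### A. Illustration in a simple network

Take a directed path $v_1\to\cdots\to v_p$ and add an edge from each $v_i$ to a new leaf. Let $S$ be the set of leaves.

Every leaf ends a path, so a path cover of $S$ needs $p$ paths. The leaves lie at distinct distances from $v_1$, so one source at $v_1$ controls them all, as in the $k$-walk theory of [3]. Thus $M^*=1$. By Lemma 1, any single source needs energy at least $\exp(2p\log p-O(p))$ in unit time.

With weights as in Assumption 1 and the budget $\mathcal E=p$, formula (9) gives $\Theta(p\log\log p/\log p)$ sources. This differs in order of magnitude from both the structural minimum and the path cover number.

### B. Random targets, and ER and SF networks

Let $N_D$ be the value of $M^*$ for $S=V$. The experiments of [1] suggest that a random fraction $f$ of the nodes needs about $fN_D$ sources. Up to fluctuations, this is an upper bound on $M^*$ in every network.

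**Proposition 1.** *Let $D$ be any digraph, and let each node be a target independently with probability $f$. With probability at least $1-1/(3N_D^2)$, either $S$ is empty or*

$$M^*\le fN_D+\sqrt{N_D\log(2N_D)}+1.$$

*Proof.* A maximum matching partitions $V$ into cycles and at most $N_D$ paths [2]. Give the path edges weight $1$, the edges of the $i$th cycle weight $i$, and all other edges weight $0$. The eigenvalues on the cycles are then distinct and nonzero.

Let $n_t$ count the targets among the first $t$ nodes of the paths. If $q=x^tq_1$ with $q_1(0)\ne0$, then $\dim U_q\le n_t+\deg q_1$. Lemma 6 gives $M^*\le\max\{1,\max_{t\ge1}\lceil n_t/t\rceil\}$.

By Hoeffding's inequality, $n_t/t$ exceeds $fN_D+\sqrt{N_D\log(2N_D)}$ with probability at most $(2N_D)^{-2t}$. Sum over $t\ge1$. $\Box$

Erdős–Rényi (ER) and scale-free (SF) networks have unbounded degrees. Their hubs can be given sources of their own.

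**Proposition 2.** *Let $D$ be any digraph with weights as in Assumption 1, let $t_f=1$, and fix $\Delta\ge1$ and $\varepsilon\in(0,\frac12]$. Let $X$ be the set of nodes with in-degree or out-degree above $\Delta$. Suppose that $X$ and its out-neighbours together number at most $\varepsilon p$. If $p$ is large in terms of $\varepsilon,\Delta,w$, then with probability at least $1-\exp(-(p/2)^{1/3})$ some $B$ with $\|B\|\le1$ and at most $M^*+3\varepsilon p$ columns satisfies*

$$J(B)\le K(\varepsilon,\Delta,w)\,(1+\|A\|)^4.$$

*Proof.* Delete $X$ to obtain a digraph $D'$ with degrees at most $\Delta$ and at least $p/2$ targets. A trajectory of $D$ restricts to a trajectory of $D'$ if the influence of $X$ is supplied by one source at each of its out-neighbours. So the structural minimum for $D'$ is at most $M^*+\varepsilon p$.

Apply Theorem 2 to $D'$ with a large constant $\tau$. It gives a matrix $B'$ with at most $M^*+2\varepsilon p$ columns and energy bounded in terms of $\varepsilon,\Delta,w$. Put $B=\operatorname{diag}(B',I_X)$.

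Given a unit output $y$, extend it by zero to $V$ and prescribe $x_X(t)=t\,y_X$. This forces $D'$ by a term of norm at most $\|A\|$. The sources $B'$ reach the remaining target values with an input of $L^2$ norm $O(1+\|A\|)$, and the state stays $O(1+\|A\|)$. The input $u_X=y_X-(Ax)_X$ enforces the prescribed motion and has norm $O((1+\|A\|)^2)$. $\Box$

Suppose that $p\ge fN$ for a fixed $f>0$. The hypothesis on $X$ then holds for a large constant $\Delta$ along any sequence of networks with uniformly integrable degrees. For ER networks of fixed mean degree, $\|A\|$ is at most the maximum degree, which is $O(\log N)$ with high probability. So $M^*+3\varepsilon p$ sources achieve energy $O(\log^4N)$, while fewer than $M^*$ cannot control the targets at all. For SF networks with uniformly integrable degrees, the bound is polynomial in the largest degree.

## V. Discussions and Conclusion

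For bounded-degree networks with noisy weights, and for the budgets covered by Theorem 2, the number of sources needed for target control is governed by two quantities. One is the structural minimum $M^*$. The other is $p/\tau$, where $\tau$ measures how many targets one source can serve with the available time and energy. Knowledge of the weights can reduce the number of sources by at most a constant factor, although the input signal itself must be computed from them.

Three questions remain open. At a fixed horizon, (9) does not determine the leading constant, and we do not know whether $M(\mathcal E)\sim\max\{M^*,p/\tau\}$ there. The upper limit on the budget comes from the union bound over recurrences in (5), and we do not know whether it is necessary. Finally, we count sources, as in [1], and the spare sources are wired to many nodes. Minimizing the number of wires under the same budget is a separate problem.
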